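\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ko}{K^{\circ}}
\newcommand{\Near}{\mathsf{Near}}
\newcommand{\round}[1]{\lfloor{#1}\rceil}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\vect}{vec}

\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[1]

\begin{document}

\title{Sharp Quantization Exponents of Encrypted Input-Output History Feedback for Almost Every Controller}
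\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An input-output history feedback controller (IOHFC) runs a linear dynamic controller indefinitely under leveled homomorphic encryption.
Existing guarantees bound its closed-loop error linearly in the sensitivity $\Delta_K$ used to encode the gain, and they require a plaintext modulus of order $\varepsilon^{-2}$ for accuracy $\varepsilon$.
This paper improves both orders by tuning the sensitivity and choosing among the many gains that represent the same controller.
The results hold for Lebesgue-almost every stabilizing controller with $k$ inputs, $m$ outputs, and order $p\ge m$, and for each fixed history length $L\ge p$.
Up to logarithmic factors, the error caused by the gain becomes $\Delta_K^{1/(1-\mu)}$ and the modulus becomes $\varepsilon^{-(2-\mu)}$, where $\mu>0$ is explicit and tends to $m/(m+k)$ as $L$ grows.
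For $k=m$, these orders approach $\Delta_K^{2}$ and $\varepsilon^{-3/2}$.
The encrypted computation is unchanged, and the actuator decodes with a constant $m\times m$ matrix.
Both exponents are optimal among overflow-free IOHFC implementations with bounded gain.
The optimal exponents for the conventional scalar decoder are also determined, assuming $L\ge2p$ in the case $(m,k)=(2,1)$.
\end{abstract}

\section{Introduction}

A feedback law that is evaluated in a cloud exposes measurements, references, and controller parameters to the provider.
Encrypted control removes this exposure by evaluating the law on homomorphic ciphertexts~\cite{Kogiso15}.
Schemes such as BFV~\cite{Fan12} compute with integers modulo a plaintext modulus $T$, so gains and signals have to be quantized.
Finer quantization calls for a larger $T$, which in turn enlarges the ciphertexts.
The relation between accuracy and modulus is therefore a basic constraint on the design.

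\subsection{Problem of quantizing dynamic controller}

A recursively updated encrypted state accumulates scaling factors and ciphertext noise.
Remedies include state resets~\cite{Murguia20}, integer state matrices~\cite{Kim23}, bootstrapping, and finite-impulse-response approximations; see~\cite{Schlor25} for a comparison.
Teranishi, Sadamoto, and Kogiso~\cite{Teranishi24} avoided the recursion with the input-output history feedback controller (IOHFC).
They wrote the control input as $u_t=Kd_t$, where $d_t$ collects the signals of the last $L$ steps, and had the plant re-encrypt $u_t$.
If $K$ and $d_t$ are rounded with sensitivities $\Delta_K$ and $\Delta_d$, their Theorems~2 and~3 give stability for small $\Delta_K$ and an output error of order $\Delta_K+\Delta_d$.

Lee, Lee, Kim, and Shim~\cite{Lee23a} derived such a representation from a deadbeat observer, dispensed with ciphertext rotations, and gave an explicit condition on the modulus.
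Their Theorem~1 is the most complete guarantee for this architecture that we know of.
Its error bound is again of order $\Delta_K+\Delta_d$, and its modulus is of order $1/(\Delta_K\Delta_d)$.
Accuracy $\varepsilon$ thus costs a modulus of order $\varepsilon^{-2}$.
In~\cite{Teranishi24}, eliminating the quantization error through better encoding was left as an open problem.

Both studies select one gain and then round it.
However, a controller has a whole affine space of IOHFC gains, and the dimension of this space grows with $L$.
Related freedom has been used before.
Stable pole-zero cancellations produce integer state matrices in~\cite{Lee23b,Lee25}, and lattice reduction is used to quantize filter coefficients in~\cite{Brisebarre18}.
To our knowledge, the best order of accuracy that this freedom allows for an IOHFC has not been determined.

\subsection{Threat model and control system architecture}

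We keep the setting of~\cite{Teranishi24}, in which the network is eavesdropped and the cloud is honest but curious.
The cloud stores fresh encryptions of recent references, outputs, and inputs, and multiplies them once by an encrypted integer matrix.
The plant decrypts and decodes the product, applies it, and returns a fresh encryption of the applied input.

Two decoders are considered.
The \emph{scalar decoder} is that of~\cite{Teranishi24,Lee23a}, and with it only the offline design changes.
The \emph{matrix decoder} multiplies the decrypted vector by a constant real matrix.
The cloud does not need to know the decoder.
In both cases, the homomorphic operations and the number of transmitted ciphertexts are those of the original scheme with the same $L$.

\subsection{Contribution}

Consider controllers with $k$ inputs, $m$ outputs, and order $p$, and fix $L$ with $m\le p\le L$.
For almost every stabilizing controller, we show that every interval $[\Delta,3\Delta]$ with small $\Delta$ contains a sensitivity $\Delta_K$ at which the error is of order
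\[
    \Delta_K^{1/(1-\mu)}+\Delta_d,
\]
up to a logarithmic factor in the first term.
The modulus for accuracy $\varepsilon$ then falls to $\varepsilon^{-(2-\mu)}$, again up to a logarithmic factor.
With the matrix decoder,
\[
    \mu=\frac{(L+1)m-p}{(L+1)k+Lm}.
\]
The scalar decoder has the same value if $m=1$.
If $m\ge2$, it has $\mu=1/(mk)$, provided that $L\ge2p$ when $(m,k)=(2,1)$.
Parallel results hold for almost every strictly proper controller, which is the class treated in~\cite{Lee23a}.

We also prove matching lower bounds for all overflow-free implementations with bounded gain.
Unlike the linear bounds of~\cite{Teranishi24,Lee23a}, our results exclude a null set of controllers.
Remark~\ref{rem:liouville} shows that an exceptional set is unavoidable.

The proofs use metric Diophantine approximation.
The measure estimate is due to Kleinbock and Margulis~\cite{KM98}.
The rank criterion, and the idea of checking it by submodularity and symmetry, are due to Aka, Breuillard, Rosenzweig, and de Saxc\'e~\cite{ABRS18}.
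The new steps are the verification of this criterion for the input-output relations of linear systems and its translation into two-sided closed-loop bounds.

\subsection{Outline}

Section~\ref{sec:pre} collects notation and facts on lattices.
Section~\ref{sec:iohfc} describes all IOHFC gains of a controller.
Section~\ref{sec:enc} gives the design procedure, and Section~\ref{sec:analysis} states the main theorems.
Section~\ref{sec:example} contains an example, and Section~\ref{sec:conclusion} concludes.
The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Let $\Z_T=\{z\in\Z\mid -T/2<z\le T/2\}$.
Reduction into $\Z_T$ and rounding are written $[\cdot]_T$ and $\round{\cdot}$, and they act entrywise.
The symbol $\|\cdot\|$ is the Euclidean norm or the induced norm, and $\dist$ is the associated distance.
The coefficient of $\zeta^j$ in a polynomial or power series $a(\zeta)$ is $a_j$, and $\deg0=-\infty$.
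A property is \emph{generic} on a Euclidean space $\Theta$ if it holds outside a proper algebraic subset.
``Almost every'' refers to Lebesgue measure.

\subsection{Lattices depending on parameters}

For an invertible $S\in\R^{j\times j}$, let $\lambda_1(S)\le\dots\le\lambda_j(S)$ be the successive minima of the lattice $S\Z^j$.

\begin{fact}\label{fact:lattice}
    The product $\lambda_1(S)\cdots\lambda_j(S)$ is at most $c_j|\det S|$, where $c_j$ depends only on $j$ (Minkowski's second theorem).
    For every $x\in\R^{1\times j}$, there is $N\in\Z^{1\times j}$ with $\|(N-x)S^{-1}\|\le j/(2\lambda_1(S))$~\cite{Banaszczyk93}.
\end{fact}

The next fact is the quantitative nondivergence theorem \cite[Theorem~5.2]{KM98}, \cite[Theorem~2.2]{Kleinbock08}, specialized to squared covolumes that are polynomials.
In this case, its goodness hypothesis follows from the Remez inequality~\cite{BG73}.

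\begin{fact}\label{fact:KM}
    Given $\Theta$, $j$, and a degree bound, there is $\alpha>0$ such that the following holds for every ball $\mathfrak B\subset\Theta$ and every $c_0>0$, with some $c=c(\mathfrak B,c_0)$.
    Let $S:\Theta\to\mathrm{GL}_j(\R)$ be continuous, and let the entries of $S^\top S$ be polynomials obeying the degree bound.
    Suppose that
    \[
        \sup_{\theta\in\mathfrak B}\det\bigl(Y^\top S(\theta)^\top S(\theta)Y\bigr)\ge c_0
    \]
    for every integer matrix $Y$ with $j$ rows and full column rank.
    Then, for every $\epsilon>0$, the set $\{\theta\in\mathfrak B\mid\lambda_1(S(\theta))<\epsilon\}$ has measure at most $c\epsilon^\alpha$.
\end{fact}

\begin{definition}
    Let $\Omega(\theta)$ be a $g\times j$ matrix of polynomials on $\Theta$ with integer coefficients, where $1\le g<j$.
    It is \emph{balanced}, with \emph{slope} $g/j$, if every subspace $\mathcal Y\subset\R^j$ satisfies
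    \[
        \max_{\theta}\,\dim\Omega(\theta)\mathcal Y\ge(g/j)\dim\mathcal Y.
    \]
\end{definition}

In the language of~\cite{ABRS18}, a balanced matrix lies in no constraining pencil.
The following lemma is a variant of their extremality criterion that has logarithmic losses and includes an inhomogeneous statement.

\begin{lemma}\label{lem:dioph}
    Let $\Omega$ be balanced with slope $\mu$, and put $\nu=\mu/(1-\mu)$.
    There is $\beta>0$ such that, for almost every $\theta$ and all $Q$ above a threshold depending on $\theta$, the following hold.
    \begin{enumerate}
        \item[(a)] For every $x\in\R^{1\times j}$, there are $N\in\Z^{1\times j}$ and $\xi\in\R^{1\times g}$ with $\|\xi\|\le Q$ and
        \[
            \|N-x-\xi\Omega(\theta)\|\le Q^{-\nu}(\log Q)^{\beta}.
        \]
        \item[(b)] For every nonzero $N\in\Z^{1\times j}$ and every $\xi$ with $\|\xi\|\le Q$,
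        \[
            \|N-\xi\Omega(\theta)\|\ge Q^{-\nu}(\log Q)^{-\beta}.
        \]
    \end{enumerate}
\end{lemma}

\begin{proof}
    See Appendix~\ref{app:dioph}.
\end{proof}

\section{Input-Output History Feedback Controllers}\label{sec:iohfc}

Consider the plant
\begin{equation}
    x_{t+1}=A_px_t+B_pu_t+w_t,\quad y_t=C_px_t+v_t,
    \label{eq:plant}
\end{equation}
with $u_t\in\R^m$, $y_t\in\R^\ell$, and noises $w_t$ and $v_t$.
Let $r_t\in\R^q$, $q\ge0$, be a reference, and stack $s_t=(r_t,y_t)\in\R^k$ with $k=q+\ell$.
The controller is
\begin{equation}
    z_{t+1}=Az_t+Bs_t,\quad u_t=Cz_t+Ds_t,\quad z_0=0,
    \label{eq:controller}
\end{equation}
where $z_t\in\R^p$.
It \emph{stabilizes} \eqref{eq:plant} if the closed-loop matrix is Schur stable.
A \emph{trajectory} is a solution of \eqref{eq:controller} for an arbitrary sequence $s$, with all signals extended by zero to $t<0$.
Throughout the paper,
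\begin{equation}
    1\le m\le p\le L.
    \label{eq:dims}
\end{equation}

An index $e\in\{0,1\}$ distinguishes two classes of controllers.
For $e=0$, the parameter is $\theta=(A,B,C,D)$.
For $e=1$, the controller is strictly proper, so $D=O$ and $\theta=(A,B,C)$.
In either case, $\Theta$ is the Euclidean space of all parameters.
Define the power series $G$ by
\[
    \zeta^eG(\zeta)=D+\zeta C(I-\zeta A)^{-1}B.
\]
Thus $G_0=D$ if $e=0$, and $G_0=CB$ if $e=1$.
The history vector is
\begin{align*}
    d_t&=(s_{t-e},\dots,s_{t-L},u_{t-1},\dots,u_{t-L})\in\R^h,\\
    h&=(L+1-e)k+Lm.
\end{align*}
A gain $K\in\R^{m\times h}$ is \emph{exact} if $u_t=Kd_t$ on every trajectory.
The affine space of exact gains is denoted by $\cK$.

To describe $\cK$, let $\cP_n$ be the space of pairs $(b,a)$ of polynomial rows $b\in\R[\zeta]^{1\times k}$ and $a\in\R[\zeta]^{1\times m}$ with $\deg b<n-e$ and $\deg a<n$.
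We identify $(b,a)$ with the row
\[
    [\,b_0\ \cdots\ b_{n-1-e}\ \ {-a_0}\ \cdots\ {-a_{n-1}}\,].
\]
Put $\phi(a)=\sum_{j<n}a_jCA^{n-1-j}$ and
\[
    \cN_n(\theta)=\{(aG,a)\mid\deg a<n,\ \phi(a)=0\}.
\]
For $i\ge0$, the coefficient of $\zeta^{n-e+i}$ in $aG$ is $\phi(a)A^iB$.
Hence $\cN_n(\theta)\subset\cP_n$, and if $(A,B)$ is controllable, then
\begin{equation}
    \cN_n(\theta)=\{(b,a)\in\cP_n\mid b=aG\}.
    \label{eq:graph}
\end{equation}
If $n\ge p$ and $(A,C)$ is observable, then $\dim\cN_n(\theta)=nm-p$.
Solving $\phi(a)=0$ over the field $\mathbb Q(\theta)$ and clearing denominators gives a matrix $W_n(\theta)$ of integer polynomials whose rows form a basis of $\cN_n(\theta)$ for generic $\theta$.

Let $\Omega_0$ consist of the coefficients $a_0$ of the rows of $W_{L+1}$.
Let $\Omega_1$ be $W_{L+1}$ with the $m$ columns holding $-a_0$ deleted.
For $m\ge2$, also put
\[
    \Omega_2=W_L,\qquad\Omega_3=\vect(G_0)^\top.
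\]
We call $\theta$ \emph{regular} if $(A,B)$ is controllable, $(A,C)$ is observable, $\rank C=m$, $G_0\ne O$, and the rows of $W_L$ and $W_{L+1}$ are bases as above.
Regularity is generic.

\begin{lemma}\label{lem:gains}
    Let $\theta$ be regular.
    \begin{enumerate}
        \item[(a)] The identity $X_0u_t=Xd_t$ holds on every trajectory if and only if $[X_0\ X]=\Xi[\Omega_0\ \Omega_1]$ for some $\Xi$.
        The first $k$ columns of every exact gain equal $G_0$.
        For $m\ge2$, every trajectory satisfies $[O\ \Omega_2]d_t=0$.
        \item[(b)] There is an exact gain $\Ko$ such that $u_t=\Ko d_t$ internally stabilizes every plant that \eqref{eq:controller} stabilizes.
    \end{enumerate}
\end{lemma}

\begin{proof}
    See Appendix~\ref{app:gains}.
\end{proof}

The gain $\Ko$ is the deadbeat-observer gain of~\cite{Lee23a}, and we fix one such gain for each regular $\theta$.
Other exact gains can have unstable hidden modes, so the design below stays near $\Ko$.

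The next lemma is the main structural step.
The dimension of $\Theta$ is fixed while $L$ is arbitrary, so the spaces $\cN_{L+1}(\theta)$ can form a very thin family of subspaces.
Nevertheless, they obey the same approximation exponent as a random subspace.

\begin{lemma}\label{lem:balanced}
    The matrix $\Omega_1$ is balanced, and so are $\Omega_2$ and $\Omega_3$ when $m\ge2$.
    Their slopes are, respectively,
    \[
        \mu_1=\frac{(L+1)m-p}{h},\quad
        \mu_2=\frac{Lm-p}{h-k},\quad
        \mu_3=\frac1{mk}.
    \]
\end{lemma}

\begin{proof}
    See Appendix~\ref{app:balanced}.
\end{proof}

\section{Encrypting IOHFC}\label{sec:enc}

\subsection{Encrypted IOHFC with input re-encryption}

As in~\cite{Teranishi24,Lee23a}, the cryptosystem is assumed to evaluate one product of a freshly encrypted matrix and vector correctly modulo $T$.
The encrypted controller is then fully described at the plaintext level.

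\begin{definition}
    An \emph{implementation} consists of $N\in\Z^{m\times h}$, an invertible decoder $\Gamma\in\R^{m\times m}$, a signal sensitivity $\Delta_d\in(0,1]$, and a modulus $T$.
    It applies
    \begin{equation}
        u'_t=\Delta_d\,\Gamma\bigl[N\round{d'_t/\Delta_d}\bigr]_T
        \label{eq:impl}
    \end{equation}
    to \eqref{eq:plant}, where primes mark the signals of this loop and the history is initially zero.
    Its \emph{gain} and \emph{gain sensitivity} are
    \[
        \bar K=\Gamma N,\qquad\Delta_K=\|\Gamma^{-1}\|^{-1}.
    \]
    For the matrix decoder, $\Gamma$ is unrestricted.
    For the scalar decoder, $\Gamma=\Delta_KI$.
\end{definition}

The data $(x_0,r,w,v)$ are \emph{admissible} if $\|x_0\|$, $\|r_t\|$, $\|w_t\|$, and $\|v_t\|$ are at most one for all $t$.
Any other positive bound would only change the constants below.
An implementation is \emph{overflow-free} if $N\round{d'_t/\Delta_d}\in\Z_T^m$ for all $t$ and all admissible data.
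Its \emph{error} is
\[
    \cE=\sup\|(y_t-y'_t,\;u_t-u'_t)\|.
\]
Here $y_t$ and $u_t$ belong to the nominal loop \eqref{eq:plant}--\eqref{eq:controller} with the same data, and the supremum is over $t\ge0$ and all admissible data.
In particular, $\cE$ dominates the noise-free output error studied in~\cite{Teranishi24}.

\subsection{Design of the integer gain}

Let $\Near(\Omega,X,Q)$ be the following operation.
For each row $x$ of $X$, it finds an integer row $N$ and a real row $\xi$ with $\|\xi\|\le Q$ that minimize $\|N-x-\xi\Omega\|$.
It returns the two matrices obtained by stacking these rows.

Algorithm~\ref{alg:design} uses this operation in place of entrywise rounding.
The search radius $Q$ is slightly smaller than the scale $Q_0$ of the integer gain.
This keeps $\bar K$ close to $\Ko$ at the cost of a logarithmic factor.

\begin{algorithm}[t]
    \caption{Offline design of the integer gain and decoder.}
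    \label{alg:design}
    \begin{algorithmic}[1]
        \Require Regular $\theta$, $\Ko$, small $\Delta>0$, decoder type
        \Ensure $N$, $\Gamma$
        \State $Q_0\gets1/(2\Delta)$, $Q\gets Q_0/\log Q_0$
        \If{the matrix decoder is used or $m=1$}
            \State $(N,\Xi)\gets\Near(\Omega_1,Q_0\Ko,Q)$
            \State $\Gamma\gets(Q_0I+\Xi\Omega_0)^{-1}$
        \Else
            \State Partition $\Ko=[G_0\ \Ko_1]$
            \State $(\vect(N_0)^\top,\xi)\gets\Near(\Omega_3,Q_0\Omega_3,Q)$
            \State $(N_1,\Xi)\gets\Near(\Omega_2,(Q_0+\xi)\Ko_1,Q)$
            \State $N\gets[N_0\ N_1]$, $\Gamma\gets(Q_0+\xi)^{-1}I$
        \EndIf
    \end{algorithmic}
\end{algorithm}

\begin{remark}
    Exact minimization is not necessary.
    The proof of Lemma~\ref{lem:dioph}(a) solves one closest-vector problem per row, and it tolerates any approximation factor that depends only on the dimension.
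    Babai's algorithm~\cite{Babai86} therefore gives the same exponents.
\end{remark}

\section{Analysis of Quantization Effects}\label{sec:analysis}

The analyses in~\cite{Teranishi24,Lee23a} measure the distance from $\bar K$ to one exact gain.
The following lemma shows that the error is governed, from both sides, by the distance to the whole space $\cK$.

\begin{lemma}\label{lem:loop}
    Let $\theta$ be regular and stabilize \eqref{eq:plant}, and let $\kappa>0$.
    There are $\varrho,\varepsilon_0,c>0$ with the following properties.
    \begin{enumerate}
        \item[(a)] If $\|\bar K-\Ko\|\le\varrho$ and $T\ge c/(\Delta_K\Delta_d)$, then $u_t=\bar Kd_t$ internally stabilizes \eqref{eq:plant}, the implementation is overflow-free, and
        \[
            \cE\le c\bigl(\dist(\bar K,\cK)+\Delta_d\bigr).
        \]
        \item[(b)] Every overflow-free implementation with $\|\bar K\|\le\kappa$ and $\cE\le\varepsilon_0$ satisfies
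        \[
            \dist(\bar K,\cK)+\Delta_d\le c\,\cE,\qquad T\ge\frac1{c\,\Delta_K\Delta_d}.
        \]
    \end{enumerate}
\end{lemma}

\begin{proof}
    See Appendix~\ref{app:loop}.
\end{proof}

Fix a decoder type and define
\begin{equation}
    \mu=
    \begin{cases}
        \dfrac{(L+1)m-p}{(L+1-e)k+Lm}, & \text{matrix, or $m=1$},\\[3mm]
        \dfrac1{mk}, & \text{scalar and $m\ge2$}.
    \end{cases}
    \label{eq:mu}
\end{equation}

\begin{theorem}\label{thm:error}
    Fix $e$, a decoder type, and dimensions satisfying \eqref{eq:dims}.
    If the decoder is scalar and $(m,k)=(2,1)$, assume also that $L\ge2p$.
    There are a null set $\mathcal Z\subset\Theta$ and $\beta>0$ with the following property.
    Let $\theta\notin\mathcal Z$ stabilize \eqref{eq:plant}, and let $\kappa>\|\Ko\|$.
    Then there are $c,\Delta_0>0$ such that the following hold for every $\Delta\in(0,\Delta_0]$.
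    \begin{enumerate}
        \item[(a)] Algorithm~\ref{alg:design} returns $N$ and $\Gamma$ with $\Delta\le\Delta_K\le3\Delta$ and $\|\bar K\|\le\kappa$, and $\bar K$ is internally stabilizing.
        For every $\Delta_d\in(0,1]$ and every $T\ge c/(\Delta_K\Delta_d)$, the implementation is overflow-free and
        \[
            \cE\le\Delta^{\frac1{1-\mu}}|\log\Delta|^{\beta}+c\,\Delta_d.
        \]
        \item[(b)] Every overflow-free implementation of the given decoder type with $\Delta_K\ge\Delta$ and $\|\bar K\|\le\kappa$ satisfies
        \[
            \cE\ge\Delta^{\frac1{1-\mu}}|\log\Delta|^{-\beta}+\Delta_d/c.
        \]
    \end{enumerate}
\end{theorem}

\begin{proof}
    See Appendix~\ref{app:error}.
\end{proof}

The set $\mathcal Z$ and the number $\beta$ do not depend on the plant.
The constants $c$ and $\Delta_0$ may depend on the plant, $\theta$, $L$, and $\kappa$.
The theorem also determines the required size of the plaintext space.

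\begin{theorem}\label{thm:modulus}
    Under the assumptions of Theorem~\ref{thm:error}, let $T^\star(\varepsilon)$ be the least modulus of an overflow-free implementation of the given decoder type with $\|\bar K\|\le\kappa$ and $\cE\le\varepsilon$.
    There is $\beta'>0$, independent of $\theta$ and the plant, such that for all sufficiently small $\varepsilon$,
    \[
        \varepsilon^{-(2-\mu)}|\log\varepsilon|^{-\beta'}\le T^\star(\varepsilon)\le\varepsilon^{-(2-\mu)}|\log\varepsilon|^{\beta'}.
    \]
\end{theorem}

\begin{proof}
    See Appendix~\ref{app:modulus}.
\end{proof}

Since $\mu>0$, both exponents are strictly better than those of~\cite{Teranishi24,Lee23a}, already for $L=p$.
Table~\ref{tab:exponents} lists some values.
With the matrix decoder, $\mu\to m/(m+k)$ as $L\to\infty$.
For $k=m$, a long history therefore asymptotically saves almost half of the bits of each gain entry and almost a quarter of the bits of the modulus.
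With the scalar decoder and $m\ge2$, a longer history does not improve the exponent.
The reason is that every exact gain contains the block $G_0$, whose $mk$ entries must share one sensitivity.

\begin{table}[t]
    \centering
    \caption{Optimal Exponents for Almost Every Controller ($e=0$)}
    \label{tab:exponents}
    \begin{tabular}{ccccc}
        \toprule
        $(m,k,p)$ & $L$ & Decoder & $1/(1-\mu)$ & $2-\mu$\\
        \midrule
        $(1,1,1)$ & $1$ & scalar & $3/2$ & $5/3$\\
        $(1,1,1)$ & $2$ & scalar & $5/3$ & $8/5$\\
        $(2,4,2)$ & $\ge2$ & scalar & $8/7$ & $15/8$\\
        $(2,4,2)$ & $2$ & matrix & $4/3$ & $7/4$\\
        $(m,m,p)$ & $\to\infty$ & matrix & $\to2$ & $\to3/2$\\
        \midrule
        \multicolumn{3}{c}{Bounds of~\cite{Teranishi24,Lee23a}} & $1$ & $2$\\
        \bottomrule
    \end{tabular}
\end{table}

\begin{remark}\label{rem:liouville}
    Theorem~\ref{thm:error}(a) cannot hold for all regular controllers, whatever design is used.
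    Take the scalar decoder, and suppose that the ratio $\gamma$ of two entries of $G_0$ is a Liouville number.
    For each $J>1$, there are fractions $a/b$ with arbitrarily large $b$ and $0<\eta\coloneqq|\gamma-a/b|\le b^{-J}$.
    Put $\Delta=2\kappa b\eta$, so that $\Delta\le2\kappa\eta^{1-1/J}$.

    Consider an overflow-free implementation with $\Delta_K\ge\Delta$, $\|\bar K\|\le\kappa$, and small $\cE$.
    By Lemmas~\ref{lem:gains}(a) and~\ref{lem:loop}(b), the corresponding entries of $N$ satisfy $0<|n_1|\le\kappa/\Delta$ and $|\gamma-n_2/n_1|\le c\,\cE$.
    Either $n_2/n_1=a/b$, or these fractions differ by at least $\Delta/(\kappa b)=2\eta$.
    In both cases $c\,\cE\ge\eta\ge(\Delta/2\kappa)^{J/(J-1)}$.
    Thus, for such a controller, no exponent above one is attainable at all small $\Delta$.
\end{remark}

\begin{remark}
    The lower bounds concern the architecture \eqref{eq:impl} with fixed $L$.
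    They do not cover time-varying sensitivities, dynamic decoders, or splitting one signal over several plaintexts.
    Moreover, controllers with a prescribed structure, such as the decentralized PI controller in~\cite{Teranishi24}, form null sets in $\Theta$, about which the theorems are silent.
    For regular controllers of this kind, Lemma~\ref{lem:loop}(a) still bounds the error of a candidate gain near $\Ko$.
\end{remark}

\section{Numerical Example}\label{sec:example}

The mechanism can be checked directly for the controller $u_t=\gamma u_{t-1}+b_0s_t+b_1s_{t-1}$ with $\gamma=\exp(-1)$, $b_0=\sqrt2$, and $b_1=-\pi/4$.
For $L=2$, the exact gains are
\[
    K(f)=[\,b_0\ \ \ b_1+fb_0\ \ \ fb_1\ \ \ \gamma-f\ \ \ \gamma f\,],\quad f\in\R,
\]
and $K(f)$ has a hidden mode at $-f$.
Rounding any of these gains with $\Delta_K=1/2000$ replaces $\sqrt2$ by $1.414$.
Hence $\dist(\bar K,\cK)>2.1\times10^{-4}$.

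Now take the slightly coarser sensitivity $\Delta_K=1/1919.089$, and let $f=-685.008\,\Delta_K\approx-0.357$, so that the hidden mode is stable.
Then
\begin{align*}
    K(f)/\Delta_K\approx[\,&2714.0017\ \ {-2475.9966}\ \ 538.0040\\
    &1391.0014\ \ {-252.0004}\,].
\end{align*}
The integer gain $N=[\,2714\ \ {-2476}\ \ 538\ \ 1391\ \ {-252}\,]$ gives $\dist(\bar K,\cK)<3.0\times10^{-6}$.
This distance is $70$ times smaller, and the encrypted operations are the same.
The example only illustrates the two freedoms used in the design, since a single instance does not exhibit an exponent.

\section{Conclusion}\label{sec:conclusion}

The redundancy of the IOHFC representation can be traded for accuracy.
For almost every stabilizing controller under the dimension assumptions of Theorem~\ref{thm:error}, this paper obtained a gain-induced error of order $\Delta_K^{1/(1-\mu)}$ and a plaintext modulus of order $\varepsilon^{-(2-\mu)}$, up to logarithmic factors.
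Neither exponent can be improved by an overflow-free implementation with bounded gain, the same history length, and the same decoder type.

The results are asymptotic, and the dependence of the constants on $L$ was not estimated.
Such an estimate would identify the best history length for a given accuracy.
It also remains to compute the exponents of structured classes, such as decentralized controllers and controllers with integral action.

\appendices

\section{Proof of Lemma~\ref{lem:dioph}}\label{app:dioph}

Note that $\nu=g/(j-g)$.
For $Q\ge1$, define
\[
    M_Q=\begin{bmatrix}Q\,\Omega(\theta)\\ Q^{-\nu}I_j\end{bmatrix},\qquad S_Q=(M_Q^\top M_Q)^{1/2},
\]
so that $\|S_Qy\|=\|M_Qy\|$ for all $y$.

\emph{Shortest vector.}
Let $Y\in\Z^{j\times i}$ have rank $i$.
Let $\rho=\max_\theta\rank\Omega(\theta)Y$, attained at $\theta_*$.
Since $\Omega$ is balanced, $\rho\ge gi/j$, which is equivalent to $\rho-\nu(i-\rho)\ge0$.
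Choose $\rho$ independent rows of $\Omega(\theta_*)Y$, and complete them to a basis of $\R^{1\times i}$ with $i-\rho$ rows of $Y$.
The corresponding minor of $M_QY$ is $Q^{\rho-\nu(i-\rho)}f(\theta)$, where $f$ is a nonzero polynomial with integer coefficients and degree bounded independently of $Y$.

Some coefficient of $f$ has modulus at least one.
By equivalence of norms on polynomials of bounded degree, each ball $\mathfrak B$ has a constant $c_0>0$, independent of $Y$, such that $\sup_{\mathfrak B}f^2\ge c_0$.
By the Cauchy--Binet formula, $\det(Y^\top S_Q^2Y)\ge f^2$.
Thus Fact~\ref{fact:KM} applies to $S_Q$ uniformly in $Q\ge1$.

Take $Q=2^l$ and $\epsilon=l^{-2/\alpha}$ for $l=1,2,\dots$.
The resulting measures are summable.
Apply the Borel--Cantelli lemma on countably many balls covering $\Theta$.
Since $\lambda_1(S_Q)$ changes by a bounded factor as $Q$ ranges over $[2^l,2^{l+1}]$, almost every $\theta$ satisfies
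\begin{equation}
    \lambda_1(S_Q)\ge(\log Q)^{-\beta_0},\qquad\beta_0=2/\alpha+1,
    \label{eq:short}
\end{equation}
for all large $Q$.
Fix such a $\theta$.

\emph{Part (a).}
Let $P=Q(\log Q)^{-\beta_0-1}$.
By Fact~\ref{fact:lattice} and \eqref{eq:short}, there is an integer row $N$ with $N-x=\chi S_P$ and $\|\chi\|\le(j/2)(\log Q)^{\beta_0}$.
The matrix $V=M_PS_P^{-1}$ has orthonormal columns, and $S_P=V^\top M_P$.
Writing $\chi V^\top=[\chi_1\ \chi_2]$, we get
\[
    N-x=P\chi_1\Omega+P^{-\nu}\chi_2,\qquad\|\chi_1\|,\|\chi_2\|\le\|\chi\|.
\]
For large $Q$, the row $\xi=P\chi_1$ satisfies $\|\xi\|\le Q$.
The norm of the last term is at most $Q^{-\nu}$ times a fixed power of $\log Q$.

\emph{Part (b).}
Now let $P=Q(\log Q)^{j\beta_0}$.
At least $j-g$ eigenvalues of $S_P$ equal $P^{-\nu}$, and the others are $O(P)$.
Hence $\det S_P=O(1)$, and Fact~\ref{fact:lattice} with \eqref{eq:short} gives
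\[
    \lambda_j(S_P)=O\bigl((\log Q)^{(j-1)\beta_0}\bigr).
\]
There are $j$ independent integer vectors $y$ with $\|M_Py\|\le\lambda_j(S_P)$.
For one of them, $Ny$ is a nonzero integer.
Therefore,
\begin{align*}
    1&\le\|\xi\|\|\Omega y\|+\|N-\xi\Omega\|\|y\|\\
     &\le\bigl(Q/P+P^{\nu}\|N-\xi\Omega\|\bigr)\lambda_j(S_P).
\end{align*}
Since $(Q/P)\lambda_j(S_P)\to0$, we obtain $\|N-\xi\Omega\|\ge P^{-\nu}/(2\lambda_j(S_P))$ for large $Q$.
This has the required form.
In both parts, $\beta$ depends only on $\Omega$.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:gains}}\label{app:gains}

\emph{Part (a).}
For $\deg a<n$, iterating \eqref{eq:controller} from time $t-n+1$ gives
\[
    \sum_{j<n}a_ju_{t-j}=\phi(a)z_{t-n+1}+\sum_{j<n-e}(aG)_js_{t-e-j}.
\]
By controllability, when $t$ is large, $z_{t-n+1}$ and the inputs in this formula can be chosen freely.
Thus a pair $(b,a)\in\cP_n$ satisfies $\sum_ja_ju_{t-j}=\sum_jb_js_{t-e-j}$ on every trajectory if and only if it lies in $\cN_n(\theta)$.
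The case $n=L+1$ is the first assertion.
The second follows from $b_0=a_0G_0$.
The third is the case $n=L$, applied at time $t-1$.

\emph{Part (b).}
Following~\cite{Lee23a}, choose $R$ such that $F=A-RC$ is nilpotent, so that $F^L=O$.
For arbitrary sequences $s$ and $u$, define
\[
    \hat z_t=\sum_{i=1}^LF^{i-1}\bigl((B-RD)s_{t-i}+Ru_{t-i}\bigr),
\]
and define $\Ko$ by $\Ko d_t=C\hat z_t+Ds_t$.
Since $F^L=O$, we always have
\[
    \hat z_{t+1}=F\hat z_t+(B-RD)s_t+Ru_t.
\]
On a trajectory, $z_t$ obeys the same recursion with the same initial value.
Hence $\hat z_t=z_t$, and $\Ko$ is exact.

If $u_t=\Ko d_t$ is applied from any initial history, the recursion becomes $\hat z_{t+1}=A\hat z_t+Bs_t$.
Thus $(x_t,\hat z_t)$ follows the nominal closed loop.
When $r$, $w$, and $v$ vanish, it tends to zero, and so does the stored history.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:balanced}}\label{app:balanced}

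The entries of $G_0$ are linearly independent polynomials in $\theta$, because $G_0$ attains every matrix of rank one.
Hence $\Omega_3$ does not vanish identically on any nonzero subspace, and it is balanced.

Next, fix $n\ge p$.
For a subspace $U\subset\cP_n$, put
\[
    \delta(U)=\min_{\theta\in\Theta}\dim\bigl(U\cap\cN_n(\theta)\bigr).
\]
The dimension on the right is the nullity of a linear system in $a$ whose coefficients are polynomials in $\theta$.
The minimum is therefore attained for generic $\theta$.
Define
\[
    U_{i,j}=\{(b,a)\in\cP_n\mid\deg a<i,\ \deg b<j\}.
\]

\emph{Claim.}
Let $U_0$ be $\{0\}$ or $U_{1,0}$, and suppose that
\begin{equation}
    \mu_0\coloneqq\frac{nm-p}{\codim U_0}\le\frac{m}{m+k}.
    \label{eq:mu0}
\end{equation}
Then every subspace $U\supset U_0$ satisfies
\begin{equation}
    \psi(U)\coloneqq\delta(U)+\mu_0\codim U\le nm-p.
    \label{eq:claim}
\end{equation}

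The claim implies the lemma as follows.
For $\Omega_1$, take $n=L+1$ and $U_0=U_{1,0}$, so that $\mu_0=\mu_1$.
Condition \eqref{eq:mu0} holds because $(L+1)m-p\le Lm$ and $h\ge L(m+k)$.
For $\Omega_2$, take $n=L$ and $U_0=\{0\}$, so that $\mu_0=\mu_2$.
Condition \eqref{eq:mu0} holds because $Lm-p\le(L-1)m$ and $h-k\ge(L-1)(m+k)$.

In either case, let $\mathcal Y$ be a subspace of the domain of the matrix.
For $\Omega_1$, pad its vectors with zeros in the deleted coordinates.
The annihilator $U\subset\cP_n$ of $\mathcal Y$ contains $U_0$, and $\codim U=\dim\mathcal Y$.
The generic rank of the matrix on $\mathcal Y$ is $nm-p-\delta(U)$, which is at least $\mu_0\dim\mathcal Y$ by \eqref{eq:claim}.
It remains to prove the claim.

\emph{Step 1: symmetries.}
Consider the following invertible linear maps of $\cP_n$:
\begin{enumerate}
    \item[(i)] $(b,a)\mapsto(bS,aS')$, where $S\in\mathrm{GL}_k(\R)$ and $S'\in\mathrm{GL}_m(\R)$;
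    \item[(ii)] $(b,a)\mapsto(b,a+bH)$, where $H\in\R^{k\times m}$;
    \item[(iii)] $(b(\zeta),a(\zeta))\mapsto(b(\zeta+\tau),a(\zeta+\tau))$, where $\tau\in\R$.
\end{enumerate}
Each map preserves $U_0$.
It sends the right-hand side of \eqref{eq:graph} to the same set with $G$ replaced by $S'^{-1}GS$, $(I+GH)^{-1}G$, or $G(\zeta+\tau)$, respectively.

If $A$ is invertible, then $G(\zeta)=\hat D+C(\zeta I-\hat A)^{-1}\hat B$, where
\[
    \hat A=A^{-1},\quad\hat B=-A^{e-2}B,\quad\hat D=(1-e)(D-CA^{-1}B).
\]
This is a birational change of coordinates on $\Theta$.
In the new coordinates, (i) changes the input and output bases, (ii) is static output feedback, and (iii) replaces $\hat A$ by $\hat A-\tau I$.
These operations preserve the order $p$ and the condition $\hat D=O$.
Each is rational and has an inverse of the same type, so each is a birational map $\theta\mapsto\theta'$ of $\Theta$.

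For generic $\theta$, both $\theta$ and $\theta'$ are controllable, and the map $\mathsf g$ in question satisfies $\mathsf g\,\cN_n(\theta)=\cN_n(\theta')$.
It follows that $\delta(\mathsf gU)\le\delta(U)$.
Applying this to $\mathsf g^{-1}$ gives equality.

\emph{Step 2: reduction to $U_{i,j}$.}
This step follows the submodularity argument of~\cite{ABRS18}.
Evaluating at a parameter that is generic for all four subspaces gives
\[
    \psi(U)+\psi(U')\le\psi(U+U')+\psi(U\cap U').
\]
The function $\psi$ takes finitely many values, so it attains its maximum over the subspaces containing $U_0$.
By the inequality, the sum of two maximizers is a maximizer.
There is thus a unique largest maximizer $U^*$, and by Step~1 it is invariant under (i)--(iii).

Invariance under (i) implies that
\[
    U^*=(\mathcal F_b\otimes\R^{1\times k})\oplus(\mathcal F_a\otimes\R^{1\times m})
\]
for some spaces $\mathcal F_b$ and $\mathcal F_a$ of scalar polynomials.
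By (iii), these spaces are closed under differentiation, so each consists of all polynomials below some degree.
By (ii), $\mathcal F_b\subset\mathcal F_a$.
Hence $U^*=U_{i,j}$ with $0\le j\le i\le n$ and $j\le n-e$.

If $\delta(U^*)=0$, then $\psi(U^*)\le\mu_0\codim U_0=nm-p$, as required.
We may therefore assume that $\delta(U^*)>0$, and in particular that $i\ge1$.

\emph{Step 3: a decoupled controller.}
Let $\sigma=\max\{i-j-e,0\}$ and $m_0=\min\{m,k\}$.
We show that
\begin{equation}
    \delta(U_{i,j})\le\max\{im-\sigma m_0-p,\,0\}
    \label{eq:delta}
\end{equation}
by exhibiting one parameter.
Put $i_l=i-\sigma$ for $1\le l\le m_0$, and $i_l=i$ for $m_0<l\le m$.
Since $i_l\ge e$ and $p\ge m$, there are integers $p_l\ge e$ with sum $p$ such that either $p_l\le i_l$ for all $l$ or $p_l\ge i_l$ for all $l$.

Let $A$ be diagonal with distinct nonzero entries.
Divide the states into groups of sizes $p_1,\dots,p_m$, and let row $l$ of $C$ be the indicator of group $l$.
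If $e=0$, take $B=O$, $D_{ll}=1$ for $l\le m_0$, and all other entries of $D$ zero.
If $e=1$, let column $l\le m_0$ of $B$ be a coordinate vector in group $l$, and let the other columns be zero.
The only nonzero entries of $G$ are then the first $m_0$ diagonal ones.
They equal $1$ if $e=0$, and they have the form $1/(1-\gamma\zeta)$ with $\gamma$ an eigenvalue in group $l$ if $e=1$.

The condition $\phi(a)=0$ says that the $l$th component $a^{(l)}$ vanishes at the reciprocals of the $p_l$ eigenvalues in group $l$.
Given this, $(aG,a)\in U_{i,j}$ if and only if $\deg a^{(l)}<i_l$ for all $l$, because $i-\sigma=\min\{i,j+e\}$.
The intersection $U_{i,j}\cap\cN_n(\theta)$ therefore has dimension $\sum_l\max\{i_l-p_l,0\}$.
By the choice of the $p_l$, this equals the right-hand side of \eqref{eq:delta}.

\emph{Step 4: conclusion.}
We have
\begin{align*}
    \codim U_{i,j}&=(n-i)m+(n-e-j)k\\
    &\le(n-i)(m+k)+\sigma k.
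\end{align*}
By \eqref{eq:mu0}, $\mu_0(m+k)\le m$ and $\mu_0k\le mk/(m+k)\le m_0$.
Since $\delta(U^*)>0$, \eqref{eq:delta} gives
\[
    \psi(U^*)\le(im-\sigma m_0-p)+(n-i)m+\sigma m_0=nm-p.
\]
This proves \eqref{eq:claim}.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:loop}}\label{app:loop}

In this proof, implied constants depend only on the plant, $\theta$, $L$, $\Ko$, and $\kappa$.
When the reduction modulo $T$ is inactive, \eqref{eq:impl} reads
\begin{equation}
    u'_t=\bar K(d'_t+\tilde d_t),\qquad\|\tilde d_t\|\le\sqrt h\,\Delta_d/2.
    \label{eq:linear}
\end{equation}

\emph{Part (a).}
Close the loop with $u_t=Kd_t+\varphi_t$, taking $x_t$ and the stored history as the state.
The system matrices are affine in $K$, and the state matrix is Schur stable at $\Ko$ by Lemma~\ref{lem:gains}(b).
A strict quadratic Lyapunov function at $\Ko$ remains one for $\|K-\Ko\|\le\varrho$ if $\varrho$ is small.
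Uniformly over these gains, all signals are bounded by a constant times the supremum of $\|x_0\|$, $\|r_t\|$, $\|w_t\|$, $\|v_t\|$, and $\|\varphi_t\|$.
In particular, the nominal $d_t$ is uniformly bounded for admissible data.

First omit the reduction modulo $T$.
Let $K\in\cK$ be nearest to $\bar K$.
The nominal loop satisfies $u_t=\bar Kd_t+(K-\bar K)d_t$.
Subtracting this from \eqref{eq:linear} shows that the difference of the two loops is the response of the loop with gain $\bar K$, with zero data, to
\[
    \varphi_t=\bar K\tilde d_t+(\bar K-K)d_t.
\]
This gives the bound on $\cE$, and hence $\|u'_t\|=O(1)$.
Consequently,
\[
    \|N\round{d'_t/\Delta_d}\|=\|\Gamma^{-1}u'_t\|/\Delta_d=O\bigl(1/(\Delta_K\Delta_d)\bigr).
\]
This is less than $T/2$ if $c$ is large enough.
By induction on $t$, restoring the reduction modulo $T$ changes no signal.

\emph{Part (b).}
Take $x_0=0$ and $w=0$ throughout.
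First let $s_0$ be $\Delta_d/3$ times a coordinate vector that selects a nonzero column of $G_0$.
This sample is rounded to zero, so $u'_e=0$, whereas $u_e=G_0s_0$.
Hence $\Delta_d=O(\cE)$.

Let $\cD\subset\R^h$ be the span of all history vectors of trajectories, and let $\Pi$ be the orthogonal projection onto $\cD$.
Then $\cK=\{K\mid(K-\Ko)\Pi=O\}$, and so
\[
    \dist(\bar K,\cK)=\|(\bar K-\Ko)\Pi\|.
\]
On a trajectory, $d_t$ is a fixed linear function of $z_{t-L}$ and $s_{t-L},\dots,s_t$.
Put $t_*=p+L$.
By controllability, the linear map $(s_0,\dots,s_{t_*})\mapsto d_{t_*}$ is onto $\cD$.
Since $\rank C=m$, the map $(s_0,\dots,s_{t_*})\mapsto u_{t_*}$ is onto $\R^m$.

Any sequence $s_0,\dots,s_{t_*}$ occurs in the nominal loop for suitable $r_t$ and $v_t=y_t-C_px_t$, and these depend linearly on the sequence.
Hence there is $c_1>0$ such that admissible data produce every $d_{t_*}\in\cD$ of norm at most $c_1$.
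They also produce every $u_{t_*}\in\R^m$ of norm at most $c_1$.

By \eqref{eq:linear},
\[
    (\bar K-\Ko)d_{t_*}=\bar K(d_{t_*}-d'_{t_*}-\tilde d_{t_*})+u'_{t_*}-u_{t_*}.
\]
The right-hand side is $O(\cE+\Delta_d)=O(\cE)$.
Thus $\dist(\bar K,\cK)=O(\cE)$.

Finally, choose $u_{t_*}$ with $\|u_{t_*}\|=c_1$ and $\|\Gamma^{-1}u_{t_*}\|=c_1/\Delta_K$.
With $\varepsilon_0=c_1/2$, we get $\|\Gamma^{-1}u'_{t_*}\|\ge c_1/(2\Delta_K)$.
The vector $\Gamma^{-1}u'_{t_*}/\Delta_d$ lies in $\Z_T^m$, so its norm is at most $\sqrt m\,T/2$.
The lower bound on $T$ follows.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:error}}\label{app:error}

Let $\mathcal Z$ be the union of the nonregular parameters and the exceptional sets of Lemma~\ref{lem:dioph} for the matrices in Lemma~\ref{lem:balanced}.
Put $\nu=\mu/(1-\mu)$, so that $1+\nu=1/(1-\mu)$.
We write $\tilde O$ for a bound up to a power of $|\log\Delta|$ whose exponent depends only on these polynomial matrices.
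Constant factors are absorbed by increasing the exponent by one and decreasing $\Delta_0$.
Note that $Q/Q_0\to0$ and $Q^{-\nu}=\tilde O(\Delta^\nu)$ as $\Delta\to0$.

\emph{Part (a), matrix decoder or $m=1$.}
Lemma~\ref{lem:dioph}(a) for $\Omega_1$ gives
\[
    N=Q_0\Ko+\Xi\Omega_1+E,\quad\|\Xi\|=O(Q),\quad\|E\|=\tilde O(\Delta^\nu).
\]
We have $Q_0I+\Xi\Omega_0=Q_0(I+o(1))$.
Thus $\Gamma$ is well defined and $\Delta_K=2\Delta(1+o(1))$.
If $m=1$, then $\Gamma$ is a positive scalar.
By Lemma~\ref{lem:gains}(a), every trajectory satisfies
\[
    (Q_0I+\Xi\Omega_0)u_t=(Q_0\Ko+\Xi\Omega_1)d_t.
\]
Hence $K=\Gamma(Q_0\Ko+\Xi\Omega_1)$ is exact.
Moreover, $K\to\Ko$ and $\bar K-K=\Gamma E$.

\emph{Part (a), scalar decoder and $m\ge2$.}
We first check that $\mu_2\ge\mu_3=\mu$.
Since $L\ge p$,
\[
    \mu_2\ge\frac{Lm-p}{L(m+k)}\ge\frac{m-1}{m+k}.
\]
The last ratio is at least $1/(mk)$ if and only if $k(m^2-m-1)\ge m$, which holds unless $(m,k)=(2,1)$.
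In that case, $L\ge2p$ gives $\mu_2\ge(2L-p)/(3L)\ge1/2=\mu_3$.

Lemma~\ref{lem:dioph}(a) for $\Omega_3$ and $\Omega_2$ now gives
\[
    N=(Q_0+\xi)\Ko+[O\ \ \Xi\Omega_2]+E,
\]
where $|\xi|\le Q$, $\|\Xi\|=O(Q)$, and $\|E\|=\tilde O(\Delta^\nu)$.
Again $\Delta_K=2\Delta(1+o(1))$.
By Lemma~\ref{lem:gains}(a), $K=\Ko+\Delta_K[O\ \ \Xi\Omega_2]$ is exact.
Moreover, $K\to\Ko$ and $\bar K-K=\Gamma E$.

In both cases, $\bar K\to\Ko$ and $\dist(\bar K,\cK)=\tilde O(\Delta^{1+\nu})$.
For small $\Delta$, we therefore have $\Delta_K\in[\Delta,3\Delta]$, $\|\bar K\|\le\kappa$, and $\|\bar K-\Ko\|\le\varrho$.
Lemma~\ref{lem:loop}(a) completes the proof of (a).

\emph{Part (b).}
If $\cE>\varepsilon_0$, the assertion holds for small $\Delta$ and large $c$ because $\Delta_d\le1$.
Otherwise, by Lemma~\ref{lem:loop}(b), it suffices to show that
\begin{equation}
    \dist(\bar K,\cK)\ge\Delta^{1+\nu}|\log\Delta|^{-\beta}
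    \label{eq:lower}
\end{equation}
for a suitable $\beta$.
Let $K\in\cK$ be nearest to $\bar K$, so that $\|K\|\le2\kappa+\|\Ko\|$.
Let $N_0$ consist of the first $k$ columns of $N$.
If $N_0=O$, then $\dist(\bar K,\cK)\ge\|G_0\|$, and \eqref{eq:lower} holds.
Assume that $N_0\ne O$.
Since $\|\Gamma^{-1}\|\le1/\Delta$,
\begin{equation}
    \|N-\Gamma^{-1}K\|\le\dist(\bar K,\cK)/\Delta.
    \label{eq:residual}
\end{equation}

Suppose first that the matrix decoder is used or $m=1$.
Lemma~\ref{lem:gains}(a) gives $\Gamma^{-1}[I\ K]=\Xi[\Omega_0\ \Omega_1]$.
The matrix $[\Omega_0\ \Omega_1]$ has full row rank, so $\|\Xi\|\le c_2/\Delta$ with $c_2$ independent of the implementation.
Apply Lemma~\ref{lem:dioph}(b) for $\Omega_1$, with radius $c_2/\Delta$, to a nonzero row of $N$.

Suppose instead that the decoder is scalar and $m\ge2$.
The first $k$ columns of $N-\Gamma^{-1}K$ are $N_0-G_0/\Delta_K$.
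Apply Lemma~\ref{lem:dioph}(b) for $\Omega_3$, with radius $1/\Delta$ and $\xi=1/\Delta_K$, to $\vect(N_0)^\top$.

In either case, the left-hand side of \eqref{eq:residual} is at least $\Delta^\nu$ divided by a fixed power of $|\log\Delta|$.
This proves \eqref{eq:lower}.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:modulus}}\label{app:modulus}

Let $\beta$ and $c$ be as in Theorem~\ref{thm:error}, and put
\[
    \Delta_\pm=\bigl(\varepsilon|\log\varepsilon|^{\pm(\beta+1)}\bigr)^{1-\mu}.
\]
Both $|\log\Delta_+|$ and $|\log\Delta_-|$ are comparable to $|\log\varepsilon|$ as $\varepsilon\to0$.

For the upper bound, apply Theorem~\ref{thm:error}(a) with $\Delta=\Delta_-$ and $\Delta_d=\varepsilon/(2c)$.
For small $\varepsilon$, this gives $\cE\le\varepsilon$ with any modulus $T\ge2c^2/(\varepsilon\Delta_-)$.

For the lower bound, consider an overflow-free implementation with $\|\bar K\|\le\kappa$ and $\cE\le\varepsilon$.
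For small $\varepsilon$, Theorem~\ref{thm:error}(b) with $\Delta=\Delta_+$ rules out $\Delta_K\ge\Delta_+$.
Lemma~\ref{lem:loop}(b) gives $\Delta_d=O(\varepsilon)$ and then bounds $T$ from below by a constant times $1/(\varepsilon\Delta_+)$.
Both inequalities of the theorem follow with $\beta'=\beta+2$.
\hfill$\square$

\end{document}
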